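# Sharp error estimates and exact recovery for the Ginzburg–Landau approximation of modularity

Claude

*Autonomous unpublished manuscript*

**Keywords:** modularity; Ginzburg–Landau functional; Γ-convergence; community detection; exact recovery

**2020 Mathematics Subject Classification:** 49J45 (Primary); 62H30, 90C27, 91D30 (Secondary)

## Abstract

Diffuse-interface methods for community detection replace modularity by a graph Ginzburg–Landau functional with $K$ classes and a parameter $\varepsilon$. Li, van Gennip and John proved that their functional Γ-converges to the modularity problem as $\varepsilon\downarrow0$, with the graph and $K$ fixed and without an error estimate. We replace this theorem by explicit inequalities that are uniform in the graph and in $K$. The error is of order $\varepsilon d_{\max}4^{-K}$, this order is optimal, and we identify the first-order Γ-limit. For an unweighted graph with $n$ nodes and $m$ edges, standard modularity and $K\ge\max\{n,25\}$, the sign pattern of every minimiser is a partition of maximum modularity whenever $\varepsilon\le m/d_{\max}^2$. The constant $1$ in this bound is optimal. For every resolution parameter, we also determine exactly which scalings of $\varepsilon$ and $K$ make the minimal values converge on all large graphs.

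## 1. Introduction

Community detection asks for a division of the nodes of a network into groups that are well connected internally. A widely used formulation is the maximisation of modularity [12], which compares the edge weight inside the groups with its expectation under a null model. This problem is NP-hard [3]. Hu *et al.* [7], Boyd *et al.* [2] and Li, van Gennip and John [9] approach it with Merriman–Bence–Osher (MBO) schemes. These schemes are derived from graph Ginzburg–Landau (GL) functionals, in which a multiple-well potential with weight $1/\varepsilon$ takes the place of the partition constraint.

The link between the two problems is provided by Γ-convergence. Van Gennip and Bertozzi [15] proved the basic result for graph total variation, and Keetch and van Gennip [8] treated its signless counterpart. Versions for modularity are [2, Theorem 3.9] and the result we improve here, [9, Theorem 4.1], which allows any null model. These theorems are qualitative and concern a fixed graph. The absence of an error estimate is pointed out in [9, footnote 17].

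For growing graphs, limits of two-class GL functionals are known on grids [15] and on point clouds [14]. Zhang *et al.* [16] take the graphon limit and the limit $\varepsilon\downarrow0$ one after the other. The closest exact recovery result that we know is due to Liu *et al.* [10, Theorem 1.1]. They show that, for each coupling matrix, the signs of the minimisers of a quartic double-well energy solve the Ising problem beyond some parameter value. Since there are finitely many partitions, the existence of such a value in our setting also follows from [9, Theorem 4.1]. None of these results says how $\varepsilon$ must be chosen for a given graph and a given number of classes.

### 1.1. Contributions

We study the functional of [9] without modification. Our contributions are the following:

- explicit lower and upper bounds, valid for every null model, which imply [9, Theorem 4.1], give the first-order Γ-limit and bound the modularity lost by thresholding a minimiser (Theorem 4.1 and Corollary 4.2);
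- exact recovery of a maximum-modularity partition for $\varepsilon\le m/d_{\max}^2$ with the optimal constant, and an exact recovery bound for every $K\ge2$ (Theorem 5.2);
- a necessary and sufficient condition on $\varepsilon$ and $K$ for convergence of the minimal values along all sequences of large graphs, for the Newman–Girvan null model at every resolution $\gamma$ (Theorem 6.1);
- the sharp boundary for convergence of minimisers when $\gamma=1$ and $K\to\infty$ (Theorem 6.2).

In particular, $\varepsilon$ need not be small. On graphs of bounded degree, exact recovery holds even when $\varepsilon$ grows linearly with the number of nodes, provided $K\ge n$.

Two features of the potential, which comes from Garcia-Cardona *et al.* [6], are responsible. Its wells become exponentially steep as $K$ grows. It also has one further local minimum, found in [9, Lemma A.1], whose height does not depend on $K$. This minimum describes a node that belongs to no community. Our main tool is a rounding lemma which bounds the cost of assigning all such nodes simultaneously.

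### 1.2. Paper outline

Section 2 fixes the notation. Section 3 contains the estimates for the potential and the rounding lemma. We prove the quantitative Γ-convergence theorem in Section 4, exact recovery in Section 5 and the thresholds for large graphs in Section 6. Section 7 concludes. The proof of the estimates for the potential is deferred to Appendix A.

## 2. Mathematical preliminaries

### 2.1. Graphical framework

Throughout, $G$ is a connected graph with node set $V$ and $n:=|V|\ge2$. Its weight matrix $W=(\omega_{ij})$ is symmetric and non-negative, with zero diagonal. We write $d_i:=\sum_j\omega_{ij}$, $d_{\max}:=\max_id_i$ and $\mathrm{vol}:=\sum_id_i$.

The null model is a symmetric non-negative matrix $P=(p_{ij})$ with row sums $d_i^P$. Given a resolution $\gamma>0$, put $b_{ij}:=\omega_{ij}-\gamma p_{ij}$. The modularity of a partition of $V$ into $K\ge2$ possibly empty communities $A_1,\dots,A_K$ is

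$$\mathcal Q:=\frac1{\mathrm{vol}}\sum_{k=1}^K\sum_{i,j\in A_k}b_{ij}.$$

Its maximum is denoted by $\mathcal Q^*$. If $K\ge n$, this is the maximum over all partitions of $V$.

Let $D_W$ and $D_P$ be the diagonal matrices of row sums of $W$ and $P$. We set

$$L:=D_W-W+\gamma(D_P+P),\qquad \rho_i:=d_i+\gamma d_i^P,\qquad \beta_i:=\sum_{j\ne i}b_{ij},$$

and $\rho_{\max}:=\max_i\rho_i$. Note that $\beta_i\le d_i$ and $L_{ii}=\rho_i+\gamma p_{ii}\le2\rho_i$. The Newman–Girvan (NG) null model is $p_{ij}=d_id_j/\mathrm{vol}$. For this model,

$$\rho_i=(1+\gamma)d_i,\qquad \beta_i=(1-\gamma)d_i+\frac{\gamma d_i^2}{\mathrm{vol}},\qquad L_{ii}=\rho_i+\frac{\gamma d_i^2}{\mathrm{vol}}.\tag{1}$$

### 2.2. The Ginzburg–Landau functional

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$ and let $\mathbf 1$ be the vector of ones. For $U\in\mathbb R^{n\times K}$ with rows $u_i$, the functional of [9, Section 4.2] is

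$$\frac18\sum_{i,j}\Big(\omega_{ij}\|u_i-u_j\|_2^2+\gamma p_{ij}\|u_i+u_j\|_2^2\Big)+\frac1{2\varepsilon}\sum_i\prod_{k=1}^K\frac14\|u_i-(2e_k-\mathbf 1)\|_1^2 .\tag{2}$$

We use the variable $X$ with rows $x_i:=(u_i+\mathbf 1)/2$. Then (2) becomes

$$F_\varepsilon(X):=\mathcal E(X)+\frac1{2\varepsilon}\sum_ig(x_i)^2,\qquad \mathcal E(X):=\frac14\langle U,LU\rangle,\qquad g(x):=\prod_{k=1}^K\|x-e_k\|_1 .$$

This functional is continuous and coercive, so it has minimisers. By a minimiser we always mean a global one. Expanding the squares gives

$$\mathcal E(X)=\frac{\gamma K}2\sum_id_i^P+\sum_i\Big(\rho_i\|x_i\|_2^2-2\gamma d_i^P\langle\mathbf 1,x_i\rangle\Big)-\sum_{i,j}b_{ij}\langle x_i,x_j\rangle .\tag{3}$$

We identify partitions with elements of the set $\mathcal P$ of matrices whose rows lie in $\{e_1,\dots,e_K\}$. By (3), $\mathcal E+\mathrm{vol}\,\mathcal Q$ is constant on $\mathcal P$. Let $F_0:=\mathcal E$ on $\mathcal P$ and $F_0:=+\infty$ elsewhere. The result that we strengthen reads as follows.

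**Theorem 2.1** ([9, Theorem 4.1]). *Fix $G$, $P$, $\gamma$ and $K$. As $\varepsilon\downarrow0$, $F_\varepsilon$ Γ-converges to $F_0$, and every sequence of bounded energy has a subsequence converging to an element of $\mathcal P$.*

We measure the error in the minimal value on the scale of modularity, by

$$\Delta:=\frac{\min F_0-\min F_\varepsilon}{\mathrm{vol}} .$$

This quantity is non-negative and non-decreasing in $\varepsilon$. For $Y\in\mathcal P$,

$$\Delta+\mathcal Q^*-\mathcal Q(Y)=\frac{\mathcal E(Y)-\min F_\varepsilon}{\mathrm{vol}} .\tag{4}$$

The thresholded matrix $T(X)$ has entry $1$ where $X_{ik}>\frac12$, that is, where $U_{ik}>0$, and entry $0$ elsewhere. If $T(X)\in\mathcal P$, it coincides with the row-wise argmax thresholding of [9]. We abbreviate

$$\lambda:=4^{1-K}\varepsilon,\qquad\kappa:=1-\frac2K .$$

For a matrix $\Xi$ with rows $\xi_i$ we have

$$\mathcal E(X+\Xi)=\mathcal E(X)+\langle LU,\Xi\rangle+\langle\Xi,L\Xi\rangle,\qquad0\le\langle\Xi,L\Xi\rangle\le2\sum_i\rho_i\|\xi_i\|_2^2 .\tag{5}$$

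On the cube $[0,1]^{n\times K}$, the gradient $\nabla\mathcal E=LU$ satisfies $|(LU)_{ik}|\le2\rho_i$. Hence, by convexity,

$$\mathcal E(Y)\le\mathcal E(X)+2\sum_i\rho_i\|x_i-y_i\|_1\qquad\text{for all }Y\in[0,1]^{n\times K},\ X\in\mathbb R^{n\times K}.\tag{6}$$

## 3. Vacant nodes and rounding

### 3.1. Estimates for the multiple-well potential

We call $x\in\mathbb R^K$ *vacant* if $K\ge3$ and all its entries are at most $\frac12$. In that case we put $\pi(x):=0$. Otherwise we call $x$ *assigned* and put $\pi(x):=e_k$, where $k$ is the first index of a largest entry. In both cases, $t(x):=\|x-\pi(x)\|_1$.

**Lemma 3.1.** *Write $t=t(x)$ and $g=g(x)$.*

*(a) If $x$ is assigned, then*

$$g\ge(3/2)^{K-2}\,t\qquad\text{and}\qquad4^{K-1}t^2(1-Kt)\le g^2\le4^{K-1}t^2\mathrm e^{Kt}.$$

*If moreover $t\ge\frac1{2K}$, then $g^2\ge Kt/6$.*

*(b) If $x$ is vacant, then*

$$g\ge1+t/4,\qquad g^2\ge1+Kt/6\qquad\text{and}\qquad g\ge\mathrm e^{-2}(1+t)^K .$$

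*If moreover $t\le\frac12$, then $g\ge(1+t)^{K-3}$.*

**Proof.** See Appendix A. □

### 3.2. A rounding lemma

The first step of the next proof is independent randomised rounding, as in Raghavan and Thompson [13]. The use of random labels to limit the number of communities appears in DasGupta and Desai [4] and Dinh and Thai [5]. In the second step we correlate the labels so that the expected cost depends only on the row sums $\beta_i$.

**Lemma 3.2.** *Let $X\in[0,1]^{n\times K}$, $Z\subset V$ and $\tau\ge0$. Assume that $t_i:=\|x_i\|_1\le1$ for $i\in Z$ and that $\big|\|x_j\|_1-1\big|\le\tau$ for $j\notin Z$. Then the rows indexed by $Z$ can be replaced by basis vectors so that the resulting matrix $\hat X$ satisfies*

$$\mathcal E(\hat X)\le\mathcal E(X)+\sum_{i\in Z}\Big[(1-t_i)\kappa\beta_i+t_iL_{ii}+\frac{2\tau\rho_i}K\Big].$$

**Proof.** First, independently for each $i\in Z$, replace $x_i$ by $e_k$ with probability $X_{ik}$ and by $0$ with probability $1-t_i$. The resulting matrix $X'$ has mean $X$. By (5) and independence,

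$$\mathbb E\,\mathcal E(X')-\mathcal E(X)=\sum_{i\in Z}L_{ii}\big(t_i-\|x_i\|_2^2\big)\le\sum_{i\in Z}t_iL_{ii}.$$

Next, condition on $X'$ and let $Z':=\{i\in Z:x_i'=0\}$. With probability $\frac1{K-1}$, give all nodes of $Z'$ one common uniformly random label. Otherwise, give them independent uniformly random labels. Each label is then uniform, and two distinct nodes of $Z'$ receive the same label with probability

$$\frac1{K-1}+\frac{K-2}{K-1}\cdot\frac1K=\frac2K .$$

Since $\rho_i-2\gamma d_i^P-b_{ii}=\beta_i$, formula (3) shows that the expected change of $\mathcal E$ in this step is

$$\sum_{i\in Z'}\Big[\beta_i-\frac2K\sum_{j\in Z'\setminus\{i\}}b_{ij}-\frac2K\sum_{j\notin Z'}b_{ij}\|x_j'\|_1\Big]\le\sum_{i\in Z'}\Big[\kappa\beta_i+\frac{2\tau\rho_i}K\Big].$$

Here we used $\sum_j|b_{ij}|\le\rho_i$. A node $i\in Z$ lies in $Z'$ with probability $1-t_i$. So the asserted inequality holds in expectation, and therefore for some outcome. □

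### 3.3. The structure of minimisers

**Lemma 3.3.** *Let $\varepsilon>0$ and let $X$ minimise $F_\varepsilon$. Let $Z$ be the set of $i$ for which $x_i$ is vacant, let $t_i:=t(x_i)$, and let $\tau:=\max_{i\notin Z}t_i$, with $\tau:=0$ if $Z=V$.*

*(a) We have $X\in[0,1]^{n\times K}$. Moreover, $g(x_i)^2\le4\varepsilon\rho_it_i$ for $i\notin Z$, and $g(x_i)^2\le4\varepsilon\rho_i(1+t_i)$ for $i\in Z$. In particular,*

$$\tau\le4\varepsilon\rho_{\max}(4/9)^{K-2}\qquad\text{and}\qquad(1+t_i)^{2K-1}\le4\mathrm e^4\varepsilon\rho_i\quad(i\in Z).\tag{7}$$

*(b) Assume that $t_i\le1$ for all $i\in Z$, and put*

$$r_i:=(1-t_i)\kappa\beta_i+t_iL_{ii}+\frac{2\tau\rho_i}K-\frac{g(x_i)^2}{2\varepsilon}\qquad(i\in Z).$$

*Then $\mathrm{vol}\,\Delta\le2\tau\sum_{i\in V}\rho_i+\sum_{i\in Z}r_i$. If $r_i<0$ for all $i\in Z$, then $Z=\emptyset$.*

*(c) If $Z=\emptyset$ and $\tau<\frac12$, then $Y:=T(X)\in\mathcal P$ and $\Delta+\mathcal Q^*-\mathcal Q(Y)\le2\tau\sum_i\rho_i/\mathrm{vol}$.*

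**Proof.** (a) Truncating the entries of $U$ to $[-1,1]$ is an odd $1$-Lipschitz operation, so it does not increase the first sum in (2). On each row that it changes, it strictly decreases every factor of $g$. Hence $X$ lies in the cube.

Replacing the single row $x_i$ by $e_k$ cannot lower $F_\varepsilon$. By (6), this gives $g(x_i)^2\le4\varepsilon\rho_i\|x_i-e_k\|_1$ for every $k$. The two bounds on $g(x_i)^2$ follow, and Lemma 3.1 turns them into (7).

(b) Lemma 3.2 yields $\hat X$ with $F_\varepsilon(\hat X)\le F_\varepsilon(X)+\sum_{i\in Z}r_i$. Thus $\sum_{i\in Z}r_i\ge0$, which proves the second claim. Replacing each remaining row $x_j$, $j\notin Z$, by $\pi(x_j)$ produces an element of $\mathcal P$. By (6), this raises $\mathcal E$ by at most $2\tau\sum_i\rho_i$, which proves the first claim.

(c) The rows of $T(X)$ are the vectors $\pi(x_i)$. Now apply (4) and (6). □

Whenever a minimiser is under discussion, $Z$, $t_i$, $\tau$ and $r_i$ have the meaning given in this lemma.

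## 4. Quantitative Γ-convergence

For $Y\in\mathcal P$ define

$$h_i(Y):=\max_k|(\nabla\mathcal E(Y))_{ik}|\le2\rho_i,\qquad S(Y):=\frac12\sum_ih_i(Y)^2 .$$

**Theorem 4.1.** *Let $G$, $P$, $\gamma$ and $K\ge2$ be arbitrary. Assume that, for some $\delta\in[2^{-K},\frac12]$,*

$$\varepsilon\rho_i\le\frac K{48}\qquad\text{and}\qquad2\varepsilon\kappa\beta_i\le1-\delta\qquad\text{for all }i\in V.\tag{8}$$

*Recall that $\lambda=4^{1-K}\varepsilon$.*

*(a) For every $X\in\mathbb R^{n\times K}$ there is a $Y\in\mathcal P$ with*

$$F_\varepsilon(X)\ge F_0(Y)+\frac\delta{32\varepsilon}\sum_i\|x_i-y_i\|_1^2-8\lambda\sum_i\rho_i^2 .$$

*(b) For every $Y\in\mathcal P$,*

$$\Big|\inf_{T(X)=Y}F_\varepsilon(X)-F_0(Y)+\lambda S(Y)\Big|\le20K\lambda^2\sum_i\rho_i^3 .$$

*(c) If $X$ minimises $F_\varepsilon$, then $Y:=T(X)\in\mathcal P$, $\|x_i-y_i\|_1\le8\lambda\rho_i$ for all $i$, and*

$$\Delta+\mathcal Q^*-\mathcal Q(Y)\le\frac{12}5\,\frac{\lambda\sum_i\rho_i^2}{\mathrm{vol}} .$$

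**Proof.** Since $K^2\le4^{K-1}$, assumption (8) gives $K\lambda\rho_i\le\frac1{48}$.

(a) Let $Z$ be the set of vacant rows of $X$ and let $t_i:=t(x_i)$. Apply (6) to the matrix with rows $\pi(x_i)$. Then apply Lemma 3.2 to that matrix, whose rows in $Z$ are zero, with $\tau=0$. We obtain $Y\in\mathcal P$ with $y_i=\pi(x_i)$ for $i\notin Z$ and

$$\mathcal E(X)\ge\mathcal E(Y)-2\sum_i\rho_it_i-\kappa\sum_{i\in Z}\beta_i .$$

By Lemma 3.1, (8) and $1-\delta\ge\frac12$,

$$\frac{1-\delta}{2\varepsilon}g(x_i)^2\ge\begin{cases}\kappa\beta_i+2\rho_it_i,&i\in Z,\\[2pt]2\rho_it_i,&i\notin Z,\ t_i\ge\frac1{2K},\\[2pt]t_i^2/(8\lambda)\ge2\rho_it_i-8\lambda\rho_i^2,&i\notin Z,\ t_i<\frac1{2K}.\end{cases}$$

Hence $F_\varepsilon(X)\ge\mathcal E(Y)-8\lambda\sum_i\rho_i^2+\frac\delta{2\varepsilon}\sum_ig(x_i)^2$. Finally, Lemma 3.1 gives $\|x_i-y_i\|_1=t_i\le g(x_i)$ for $i\notin Z$, and $\|x_i-y_i\|_1\le1+t_i\le4g(x_i)$ for $i\in Z$.

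(b) Let $x$ be assigned, $t=t(x)$ and $0\le h\le2\rho_i$. We claim that

$$\frac{g(x)^2}{2\varepsilon}\le ht\quad\Longrightarrow\quad t\le4\lambda h .\tag{9}$$

If $t\ge\frac1{2K}$, then $g(x)^2/(2\varepsilon)\ge4\rho_it>ht$, so the premise fails. If $t<\frac1{2K}$, then $g(x)^2/(2\varepsilon)\ge t^2/(4\lambda)$, and (9) follows.

Under the premise of (9), Lemma 3.1 gives $g(x)^2/(2\varepsilon)\ge(1-4K\lambda h)t^2/(2\lambda)$, where $4K\lambda h\le\frac16$. Minimising over $t$, we find

$$\frac{g(x)^2}{2\varepsilon}-ht\ge-\frac{\lambda h^2}{2(1-4K\lambda h)}\ge-\frac{\lambda h^2}2-\frac{12}5K\lambda^2h^3\ge-\frac{12}5\lambda\rho_i^2 .\tag{10}$$

If the premise fails, the left-hand side is positive. So (10) holds for every assigned $x$.

Write $h_i:=h_i(Y)$. If $T(X)=Y$, then $\pi(x_i)=y_i$ for all $i$, and (5) yields

$$F_\varepsilon(X)\ge\mathcal E(Y)+\sum_i\Big(\frac{g(x_i)^2}{2\varepsilon}-h_it(x_i)\Big).\tag{11}$$

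Together with (10) and $h_i^3\le8\rho_i^3$, this proves the lower bound.

For the upper bound, choose for each $i$ an index $k$ with $|(\nabla\mathcal E(Y))_{ik}|=h_i$. Let $\xi_i:=\pm\lambda h_ie_k$, with sign opposite to that of $(\nabla\mathcal E(Y))_{ik}$. Since $K\lambda h_i\le\frac1{24}$, we have $T(Y+\Xi)=Y$ and $\mathrm e^{K\lambda h_i}\le1+2K\lambda h_i$. By (5) and Lemma 3.1(a),

$$\begin{aligned}F_\varepsilon(Y+\Xi)&\le\mathcal E(Y)+\sum_i\Big[-\lambda h_i^2+2\lambda^2\rho_ih_i^2+\frac{\lambda h_i^2}2(1+2K\lambda h_i)\Big]\\&\le\mathcal E(Y)-\lambda S(Y)+8(K+1)\lambda^2\sum_i\rho_i^3 .\end{aligned}$$

(c) By Lemma 3.3(a) and (9), $t_i\le8\lambda\rho_i$ for $i\notin Z$. In particular, $\tau\le K4^{1-K}/6<\frac12$. For $i\in Z$, Lemmas 3.1(b) and 3.3(a) give $1+Kt_i/6\le K(1+t_i)/12$, so $t_i<1$. Using (8) and $L_{ii}\le2\rho_i$, we obtain

$$2\varepsilon r_i\le1-\delta+\frac{Kt_i}{12}+\frac\tau{12}-1-\frac{Kt_i}6\le-2^{-K}+\frac{K4^{-K}}{18}<0 .$$

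By Lemma 3.3(b) and (c), $Z=\emptyset$ and $Y\in\mathcal P$. The last estimate follows from (4), (10) and (11). □

We next recover Theorem 2.1 and compute the following term of the development by Γ-convergence, in the sense of Anzellotti and Baldo [1].

**Corollary 4.2.** *Fix $G$, $P$, $\gamma$ and $K$. The conclusions of Theorem 2.1 hold. Moreover, as $\varepsilon\downarrow0$, $(F_\varepsilon-\min F_0)/\lambda$ Γ-converges to the functional that equals $-S$ on $\operatorname{argmin}F_0$ and $+\infty$ elsewhere. Every limit of minimisers of $F_\varepsilon$ maximises $S$ among the partitions of modularity $\mathcal Q^*$.*

**Proof.** For small $\varepsilon$, (8) holds with $\delta=\frac12$. Suppose that $F_\varepsilon(X_\varepsilon)$ is bounded along a sequence. Part (a) provides $Y_\varepsilon\in\mathcal P$ with $X_\varepsilon-Y_\varepsilon\to0$ and $F_\varepsilon(X_\varepsilon)\ge F_0(Y_\varepsilon)-o(1)$. As $\mathcal P$ is finite, this gives compactness and the lower bound. Constant sequences are recovery sequences.

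Now suppose that $X_\varepsilon\to Y$ and that $(F_\varepsilon(X_\varepsilon)-\min F_0)/\lambda$ is bounded above. Then $Y$ minimises $F_0$ and eventually $T(X_\varepsilon)=Y$, so part (b) gives the lower bound $-S(Y)$. The matrices $Y+\Xi$ from the proof of (b) form a recovery sequence. The final claim holds because limits of minimisers minimise the Γ-limit. □

**Remark 4.3.** Consider the NG null model. The bound in Theorem 4.1(c) is then at most $10(1+\gamma)^2\varepsilon d_{\max}4^{-K}$. Since $P$ is positive semidefinite, the $\pm1$-valued matrix $U$ corresponding to $Y\in\mathcal P$ satisfies

$$\gamma K\,\mathrm{vol}\le\langle U,LU\rangle\le K\sum_ih_i(Y).$$

Therefore $S(Y)\ge\gamma^2\mathrm{vol}^2/(2n)$. On every $d$-regular graph satisfying (8), Theorem 4.1(b) thus gives

$$\Delta\ge\tfrac12\gamma^2\lambda d-20K(1+\gamma)^3(\lambda d)^2,\tag{12}$$

so the rate for $\Delta$ is attained. The positivity of $S$ and the monotonicity of $\Delta$ also show that $\Delta>0$ for every graph and every $\varepsilon>0$. In contrast to exact penalty methods [11], the minimisers themselves never lie in $\mathcal P$.

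## 5. Exact recovery

From now on we use the NG null model.

### 5.1. Graphs with hubs

One family of unweighted graphs supplies all our counterexamples for large $K$. Let $2\le M\le K$, $q\ge2$ and $1\le H\le q$. The graph $G(M,q,H)$ consists of $M$ disjoint cliques with $q$ nodes each, and $H$ further nodes, the *hubs*. Each hub is adjacent to all clique nodes and to no other hub. Thus $d_{\max}=Mq$ and $\mathrm{vol}=Mq(q-1+2H)$. The hubs carry the fraction

$$z:=\frac H{q-1+2H}$$

of the volume, and $d_{\max}/\mathrm{vol}=z/H$.

**Lemma 5.1.** *Let $s:=\varepsilon d_{\max}$ and $\mu:=1-\gamma(1-z)$. On $G(M,q,H)$, for all $t\in[0,1]$,*

$$\frac\Delta z\ge1-\gamma+2\gamma t+\frac{\gamma z}H-\frac{(1+t)^{2K}}{2s}-R,$$

*where*

$$R:=\frac{(1+2\gamma)t^2+2|\mu|}K+\frac{z\mu^2}{\gamma(1-z)^2}+\frac\gamma z\Big(\frac1M-\frac1K\Big).$$

**Proof.** For $Y\in\mathcal P$, let $v_k$ and $w_k$ be the fractions of the clique nodes and of the hubs that lie in community $k$. Counting all clique edges as internal, we get

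$$\begin{aligned}\mathcal Q(Y)&\le1-2z+2z\langle v,w\rangle-\gamma\|(1-z)v+zw\|_2^2\\&=1-2z-\gamma(1-z)^2\|v\|_2^2+2z\mu\langle v,w\rangle-\gamma z^2\|w\|_2^2 .\end{aligned}$$

Write $v=\mathbf 1/K+v'$, so that $\|v\|_2^2=\frac1K+\|v'\|_2^2$ and $\langle v,w\rangle=\frac1K+\langle v',w\rangle$. Using $\frac1H\le\|w\|_2^2\le1$ and maximising over $\|v'\|_2$, we obtain

$$\mathcal Q^*\le1-2z-\frac{\gamma(1-z)^2}K+\frac{2z\mu}K-\frac{\gamma z^2}H+\frac{z^2\mu^2}{\gamma(1-z)^2}.$$

By (3), $\min F_0/\mathrm{vol}=\gamma K/2+1-\gamma-\mathcal Q^*$.

Now let $X$ have the row $e_k$ on the $k$th clique and the row $t\mathbf 1/K$ on each hub. By (3),

$$\begin{aligned}\frac{\mathcal E(X)}{\mathrm{vol}}={}&\frac{\gamma K}2+(1-z)(1-\gamma)+z\Big(\frac{(1+\gamma)t^2}K-2\gamma t\Big)\\&-\Big(1-2z-\frac{\gamma(1-z)^2}M+\frac{2z\mu t}K-\frac{\gamma z^2t^2}K\Big).\end{aligned}$$

Since $g(t\mathbf 1/K)\le(1+t)^K$, the potential contributes at most $z(1+t)^{2K}/(2s)$ to $F_\varepsilon(X)/\mathrm{vol}$. Subtracting $F_\varepsilon(X)/\mathrm{vol}$ from $\min F_0/\mathrm{vol}$ proves the lemma. □

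### 5.2. Recovery of a maximum-modularity partition

We say that *exact recovery* holds if every minimiser $X$ of $F_\varepsilon$ satisfies $T(X)\in\mathcal P$ and $\mathcal Q(T(X))=\mathcal Q^*$.

**Theorem 5.2.** *Let $\gamma=1$.*

*(a) Let $G$ be unweighted with $m$ edges, and let $K\ge\max\{n,25\}$. Exact recovery holds whenever*

$$\varepsilon\le\frac m{d_{\max}^2}.$$

*For every $c>1$, there is an unweighted graph with $K=n\ge25$ on which it fails at $\varepsilon=c\,m/d_{\max}^2$.*

*(b) Let $G$ have integer weights, and let $K\ge2$. Exact recovery holds whenever*

$$\varepsilon\le\min\Big\{\frac K{96\,d_{\max}},\ \frac{\mathrm{vol}}{4\,d_{\max}^2},\ \frac1{20}\cdot\frac{4^K}{\mathrm{vol}\sum_id_i^2}\Big\}.$$

*For every $K\ge2$, this becomes false if $\frac1{20}$ is replaced by $37$.*

**Proof.** For integer weights, $\mathrm{vol}$ is even. Since an integer has the same parity as its square,

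$$\mathrm{vol}^2\,\mathcal Q=\mathrm{vol}\sum_k\sum_{i,j\in A_k}\omega_{ij}-\sum_k\Big(\sum_{i\in A_k}d_i\Big)^2$$

is an even integer. Hence $Y\in\mathcal P$ is optimal as soon as $\mathcal Q^*-\mathcal Q(Y)<2/\mathrm{vol}^2$.

*Sufficiency in (a).* By (1) and $\mathrm{vol}=2m\le nd_{\max}$,

$$0\le2\varepsilon\beta_i\le1,\qquad\varepsilon\rho_i\le K,\qquad L_{ii}=\rho_i+\beta_i .$$

We have $(9/4)^{K-2}>8K^5$ for $K=25$, and by induction for all larger $K$. So, for a minimiser $X$, (7) gives $\tau<\frac12K^{-4}$ and $t_i<\frac12$ for $i\in Z$. For $i\in Z$, Lemma 3.1(b) yields

$$g(x_i)^2\ge\big(1+(K-3)t_i\big)^2\ge1+2Kt_i-\frac9{(K-3)^2}\ge1+2Kt_i-\frac1{2K}.$$

As $(1-t_i)\kappa+t_i\le1-\frac1K$, it follows that

$$2\varepsilon r_i\le(1-t_i)\kappa+t_i+2Kt_i+4\tau-g(x_i)^2\le-\frac1{2K}+4\tau<0 .$$

By Lemma 3.3, $Z=\emptyset$, $T(X)\in\mathcal P$ and

$$\mathcal Q^*-\mathcal Q(T(X))\le4\tau<2K^{-4}\le2/\mathrm{vol}^2 .$$

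*Sharpness in (a).* Take $G(q^3,q,1)$ with $K=n=q^4+1$, and let $q\to\infty$. Then $z=\mu=1/(q+1)$ and $s=c/(2z)$. Lemma 5.1 with $t=0$ has $R=O(z^2)$, and gives

$$\Delta\ge(1-1/c-o(1))z^2 .$$

If some minimiser had no vacant row, Lemma 3.3(b) and (7) would give

$$\Delta\le4\tau\le32\,s\,(4/9)^{K-2},\tag{13}$$

which is impossible for large $q$. Thus $T(X)$ has a zero row for every minimiser $X$.

*Sufficiency in (b).* The first two bounds give (8) with $\delta=\frac12$. By Theorem 4.1(c) and the third bound,

$$\mathcal Q^*-\mathcal Q(T(X))\le\frac{192}5\,\frac{\varepsilon\,4^{-K}\sum_id_i^2}{\mathrm{vol}}<\frac2{\mathrm{vol}^2}.$$

*Sharpness in (b).* Fix $K$ and let $N\to\infty$ through the integers. Consider the graph on four nodes whose edge weights are

$$\omega_{12}=N-1,\qquad\omega_{13}=\omega_{23}=N,\qquad\omega_{34}=N+1 .$$

Then $\mathrm{vol}=8N$ and $\sum_id_i^2=18N^2+4$. Choose $\varepsilon=4^{K-1}N^{-3}$, so that $\lambda=N^{-3}$. For large $N$, the bounds in (b) hold with $37$ in place of $\frac1{20}$, and so does (8).

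Let $Y^0$ be a partition with one non-empty community, and let $Y^1$ have the communities $\{1,2\}$ and $\{3,4\}$. Then $\mathcal Q(Y^0)=0$ and $\mathcal Q(Y^1)=-1/(8N^2)$.

For any partition, $\mathcal Q$ equals $-2/\mathrm{vol}$ times the sum of $b_{ij}$ over the separated pairs $i<j$. For the pairs $12,13,23,34,14,24$, the numbers $8b_{ij}/N$ tend to $4,2,2,5,-2,-2$. If $3$ and $4$ are separated, the sum of these limits over the separated pairs is at least $1$. If they are not, the contributions of $13,23$ cancel those of $14,24$. So every partition that separates $3$ from $4$, or $1$ from $2$, has negative limiting modularity. For large $N$, $Y^0$ is therefore the only maximiser up to relabelling, and all other partitions lose at least $1/(8N^2)$.

At a partition, $(\nabla\mathcal E)_{ik}=2d_iU_{ik}-2\sum_{j\in A_k}b_{ij}$. Hence $S(Y^0)=2\sum_id_i^2=36N^2+8$. For $Y^1$, the entries belonging to each node's own community, divided by $N$, tend to $4,4,7,1$. Hence $S(Y^1)\ge(41-o(1))N^2$, and

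$$\big[F_0(Y^1)-\lambda S(Y^1)\big]-\big[F_0(Y^0)-\lambda S(Y^0)\big]\le\frac{1-5+o(1)}N .$$

The remainder in Theorem 4.1(b) is $O(N^{-3})$. Thus, for large $N$, no minimiser thresholds to a relabelling of $Y^0$. □

**Remark 5.3.** In the last example, $\lambda\sum_i\rho_i^2/\mathrm{vol}=(9+o(1))N^{-2}$, while the modularity loss is at least $\frac18N^{-2}$. So the bound on $\mathcal Q^*-\mathcal Q(Y)$ in Theorem 4.1(c) is optimal for every $K$, up to an absolute constant.

## 6. Sharp thresholds for large graphs

We now fix $\gamma$ and let the graph, $K$ and $\varepsilon$ depend on an index $\nu\to\infty$, which we often suppress. A sequence of graphs is *admissible* if $d_{\max}/\mathrm{vol}\to0$. We assume neither a density condition nor the existence of a limit object.

We say that the *minimal values converge* if $\Delta\to0$. We say that the *minimisers converge* if, for every choice of minimisers $X$, eventually $Y:=T(X)\in\mathcal P$, and

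$$\max_i\|x_i-y_i\|_1\to0,\qquad\mathcal Q^*-\mathcal Q(Y)\to0 .$$

By (4) and (6), the second property implies the first.

### 6.1. Arbitrary resolution

**Theorem 6.1.** *Let $K_\nu\ge2$ and $s_\nu>0$ be given, and use $\varepsilon_\nu:=s_\nu/d_{\max}(G_\nu)$ on a sequence of graphs $(G_\nu)$. In each of the following cases, the minimal values converge along every admissible sequence if and only if the stated condition holds.*

*(i) If $(K_\nu)$ is bounded:* $\quad s_\nu\to0$.

*(ii) If $K_\nu\to\infty$ and $\gamma<1$:* $\quad\displaystyle\limsup_\nu s_\nu\le\frac1{2(1-\gamma)}$.

*(iii) If $K_\nu\to\infty$ and $\gamma\ge1$:* $\quad\displaystyle\limsup_\nu s_\nu^{1/(2K_\nu)}\le\frac{3\gamma-1}{2\gamma}$.

*The conditions are necessary already for unweighted graphs. The minimisers also converge along every admissible sequence under condition (i), and under condition (ii) or (iii) if $\gamma\ne1$ and the inequality is strict.*

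An arbitrary sequence $(K_\nu)$ reduces to these cases by passing to subsequences.

**Proof.** *Case (i).* If $s\to0$, then (8) eventually holds with $\delta=\frac12$, and the minimisers converge by Theorem 4.1(c).

Otherwise, there is a subsequence on which $K$ is constant and $s\ge s_0>0$. We may take $s_0$ as small as we like. Let $G_\nu$ be cycles of growing length. Since $\Delta$ is non-decreasing in $\varepsilon$, (12) with $\lambda d=4^{1-K}s_0$ bounds $\Delta$ below by a positive constant on this subsequence.

*Sufficiency in (ii) and (iii).* Put $t^*:=\max\{0,\frac{\gamma-1}{2\gamma}\}<\frac12$. In both cases,

$$\limsup s^{1/(2K)}\le1+t^*<\tfrac32 .$$

For any minimisers, (7) then gives $\tau\to0$ and $t_i\le t^*+o(1)$, uniformly for $i\in Z$. By (1), admissibility, $g(x_i)\ge1$ and $\varepsilon d_i\le s$,

$$\frac{r_i}{d_i}\le1-\gamma+2\gamma t_i-\frac1{2s}+o(1)\qquad\text{uniformly for }i\in Z.\tag{14}$$

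In case (ii), $t^*=0$ and $\liminf\frac1{2s}\ge1-\gamma$. In case (iii), $1-\gamma+2\gamma t^*=0$. Either way, the right-hand side of (14) is at most $o(1)$, and Lemma 3.3(b) gives $\Delta\to0$.

Now let $\gamma\ne1$ and let the inequality be strict. In case (ii), $\liminf\frac1{2s}>1-\gamma$. In case (iii), (7) gives $t_i\le t'+o(1)$ for some $t'\in[0,t^*)$. So the right-hand side of (14) is eventually negative. By Lemma 3.3(b) and (c), $Z=\emptyset$ and the minimisers converge.

*Necessity in (ii) and (iii).* Suppose that the condition fails. Then there are $t\in[0,1]$, $\eta>0$ and a subsequence on which

$$1-\gamma+2\gamma t-\frac{(1+t)^{2K}}{2s}\ge2\eta .$$

Indeed, in case (ii) take $t=0$. In case (iii) take $t$ slightly larger than $t^*$, so that $(1+t)^{2K}/s\to0$ on a subsequence.

Let $G_\nu:=G(K_\nu,j\nu+1,\nu)$ for a fixed integer $j\ge1$. Then $z=1/(j+2)$, and the sequence is admissible. Choose $j$ so large that $z\mu^2/(\gamma(1-z)^2)\le\eta$. Lemma 5.1 gives $\Delta\ge z(\eta-o(1))$ on the subsequence. □

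### 6.2. Minimisers at the standard resolution

For $\gamma\ne1$, Theorem 6.1 shows that minimal values and minimisers have the same threshold. For $\gamma=1$ the thresholds differ. Define the continuous function

$$\psi(\alpha):=\min_{u\ge0}\,(\mathrm e^u-\alpha u)=\begin{cases}1,&0\le\alpha\le1,\\\alpha(1-\ln\alpha),&\alpha>1.\end{cases}$$

**Theorem 6.2.** *Let $\gamma=1$ and $\alpha,\sigma\in[0,\infty)$. Consider sequences with*

$$K\to\infty,\qquad\alpha_\nu:=\frac{2\varepsilon d_{\max}}K\to\alpha,\qquad\sigma_\nu:=\frac{2\varepsilon d_{\max}^2}{\mathrm{vol}}\to\sigma .$$

*(a) If $\sigma<\psi(\alpha)$, the minimisers converge along every such sequence.*

*(b) If $\sigma>\psi(\alpha)$, there is such a sequence, admissible and unweighted, along which the minimal values converge but eventually every minimiser has a vacant row.*

**Proof.** (a) Since $\varepsilon\rho_{\max}=O(K)$, (7) gives $\tau\to0$ and $t_i\to0$ uniformly for $i\in Z$. Choose $\theta\in(0,1)$ with $\sigma<\psi(\alpha/\theta)$. For $i\in Z$, put $u:=2\theta Kt_i$. By Lemma 3.1(b), for large $\nu$ and all $i\in Z$,

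$$g(x_i)^2\ge(1+t_i)^{2K-6}\ge\mathrm e^u .$$

By (1), $(1-t_i)\kappa\beta_i+t_iL_{ii}\le\beta_i+2d_it_i$. Therefore

$$2\varepsilon r_i\le\sigma_\nu+\frac{\alpha_\nu}\theta u+4\alpha_\nu\tau-\mathrm e^u\le\sigma_\nu-\psi(\alpha_\nu/\theta)+o(1),$$

which is eventually negative. Now apply Lemma 3.3(b) and (c).

(b) For large $\nu$, take $G(K,q,1)$ with

$$s=\nu,\qquad K=\lceil2\nu/\alpha\rceil,\qquad q=\lceil2\nu/\sigma\rceil .$$

If $\alpha=0$, take $K=\nu^2$ instead, and if $\sigma=0$, take $q=\nu^2$ instead. This sequence is admissible and has the required limits. Its minimal values converge by Theorem 6.1(iii).

Let $u$ attain the minimum defining $\psi(\alpha)$, and apply Lemma 5.1 with $t=u/(2K)$. Both $1/K$ and $z=\mu=1/(q+1)$ are $O(1/\nu)$, so $R=O(\nu^{-2})$. Hence

$$\liminf\frac{2s\Delta}z\ge\alpha u+\sigma-\mathrm e^u=\sigma-\psi(\alpha)>0 .$$

Thus $\Delta$ is eventually at least a positive multiple of $\nu^{-3}$. A minimiser without a vacant row would give (13), whose right-hand side is exponentially small in $\nu$. □

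**Remark 6.3.** For $\sigma=0$, the threshold for minimisers is $\varepsilon d_{\max}\sim\mathrm eK/2$, whereas the minimal values converge for all $\varepsilon d_{\max}=\mathrm e^{o(K)}$. In particular, the first condition in (8) has the right order in $K$. Taking $\alpha=0$ shows that the constant $1$ in the second condition cannot be increased.

## 7. Conclusion and future research

We have replaced the Γ-convergence theorem of [9] by estimates that hold at finite $\varepsilon$ on arbitrary graphs, and determined the range of parameters in which the approximation is valid. For large $K$, this range is limited by nodes that leave all communities and settle near the additional local minimum of the potential.

The results concern global minimisers. They do not assert that an MBO scheme or a gradient flow finds one. The thresholds are sharp in the worst case, and particular classes of graphs, such as stochastic block models, may allow larger $\varepsilon$. We have not optimised the numerical constants in Theorem 4.1, and we leave open the behaviour of minimisers exactly on the boundaries found in Section 6.

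## Appendix A. Proof of Lemma 3.1

Permute the coordinates of $x$ so that they are non-increasing. Let $\bar x_l$ be the truncation of the $l$th coordinate to $[0,1]$. Then $\sum_l\bar x_l\le\|x\|_1$, and the factors of $g$ are

$$f_l:=\|x-e_l\|_1=1+\|x\|_1-2\bar x_l,\qquad f_1\le\dots\le f_K .$$

(a) Here $f_1=t$. The triangle inequality gives $2-t\le f_l\le2+t$ for $l\ge2$. The upper bound on $g^2$ follows from $1+t/2\le\mathrm e^{t/2}$. The lower bound $4^{K-1}t^2(1-Kt)$ follows from Bernoulli's inequality if $t\le2$, and is trivial otherwise.

We have $f_2\ge\max\{t,2-t\}\ge1$. For $l\ge3$, we have $\|x\|_1\ge\bar x_1+2\bar x_l$ and $\bar x_1>\frac12$, so $f_l\ge\frac32$. Hence $g\ge(3/2)^{K-2}t$.

If $t\ge\frac12$, this gives $g^2/t\ge\frac12(9/4)^{K-2}\ge K/6$. If $\frac1{2K}\le t\le\frac12$, then also $f_2\ge\frac32$, so $g^2/t\ge(9/4)^{K-1}/(2K)\ge K/6$. Both numerical inequalities hold at $K=2$ and follow for larger $K$ by induction.

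(b) Here $K\ge3$, $\|x\|_1=t$ and $\bar x_l\le\frac12$. For $l\ge3$, we have $\bar x_l\le t/3$, so $f_l\ge1+t/3$.

We claim that $f_1f_2f_3\ge1+t/4$. This is clear if $f_1\ge1$. Otherwise,

$$0<1-f_1=2\bar x_1-t\le\bar x_1\le\min\{t,\tfrac12\}$$

and

$$f_2f_3\ge(1+t)(1+t-2\bar x_2-2\bar x_3)\ge(1+t)(2-f_1).$$

Since $f_1(2-f_1)=1-(1-f_1)^2$ and $(1+t)\min\{t,\frac12\}^2\le\frac34t$, the claim follows. Thus $g\ge(1+t/4)^{K-2}\ge1+t/4$, and

$$g^2\ge1+\tfrac12(K-2)t\ge1+Kt/6 .$$

The remaining bounds are trivial for $t=0$, so let $t>0$. Put $a_l:=2\bar x_l\in[0,1]$, so that $\sum_la_l\le2t$. By the weighted arithmetic–geometric mean inequality,

$$f_l=(1-a_l)(1+t)+a_lt\ge(1+t)(1+1/t)^{-a_l}.$$

Hence $g\ge(1+t)^K(1+1/t)^{-2t}\ge\mathrm e^{-2}(1+t)^K$. Finally,

$$g=(1+t)^K\prod_l\Big(1-\frac{a_l}{1+t}\Big)\ge(1+t)^K\Big(1-\frac{2t}{1+t}\Big)=(1-t)(1+t)^{K-1}.$$

For $t\le\frac12$ we have $(1-t)(1+t)^2\ge1$, and so $g\ge(1+t)^{K-3}$. □
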